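# Counterexample-Guided Abstraction Refinement for Unbounded Until on Eventually Transparent POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observable Markov decision process (POMDP) describes a probabilistic system controlled through imperfect observations. Zhang, Wu and Lin gave a sound and complete counterexample-guided abstraction refinement (CEGAR) framework for finite-horizon safety specifications on POMDPs, and left the unbounded horizon as future work. In general that problem is undecidable, even with a constant gap. We give a CEGAR procedure for unbounded until that is sound on every finite POMDP. It terminates on every *eventually transparent* POMDP, provided that the threshold differs from the optimal probability. This new class strictly contains the union of the posterior-deterministic and the strongly revealing POMDPs. It is defined by two conditions, and either condition alone leaves the problem undecidable. The proof uses a lemma valid for all finite POMDPs: if every observation-based adversary almost surely takes certain steps only finitely often, then the expected number of these steps is bounded uniformly over adversaries. We do not bound the running time.

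## I. Introduction

Model checking a POMDP means bounding the probability of an event over all adversaries that see only the observations. Abstraction replaces this task by a simpler one, and CEGAR repairs the abstraction when it produces a spurious counterexample. Zhang, Wu and Lin [1, Theorem 2] proved such a framework sound and complete for the finite-horizon safety fragment of Probabilistic Computation Tree Logic (PCTL).

Many requirements have no deadline. A typical one is $P_{\le p}[\mathit{true}\ \mathcal U\ \mathit{fail}]$. A finite-horizon check can refute it but cannot by itself prove it. Moreover, the maximal probability cannot be approximated on general POMDPs [2], [3]. A complete framework therefore needs a restriction on the model.

In this article we restrict only the behavior that an adversary can repeat forever. A transition that every observation-based adversary almost surely uses finitely often may hide its outcome in any way. This is allowed even when a fully informed adversary could repeat it indefinitely.

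### A. Our contributions

- We define eventually transparent POMDPs, and finite belief abstractions that are sound for unbounded until on all POMDPs (Theorem 1).
- We give a CEGAR procedure for unbounded until (Theorem 2). If the threshold differs from the optimal probability, it terminates for upper bounds on eventually transparent POMDPs, and for lower bounds on all POMDPs.
- We deduce that all of PCTL can be checked on eventually transparent POMDPs, up to an arbitrarily small shift of the thresholds of unbounded operators (Corollary 1).
- We show that neither defining condition can be dropped (Theorem 3).

### B. Related work

CEGAR originates in [4] and was adapted to probabilistic systems in [5], [6]. The framework of [1] merges hidden states. Ours abstracts beliefs, because the obstacle at unbounded horizon is that infinitely many beliefs may be reachable. Belief grids, cut-offs and clipping are developed in [7]–[10]. They give sound bounds, with no general guarantee of convergence.

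The closest results concern two classes. Fijalkow et al. [11] approximate maximal reachability in posterior-deterministic POMDPs in triply exponential time. Asadi et al. [12] do so in exponential time for the strongly revealing POMDPs of Belly et al. [13]. We obtain approximability for a strictly larger class with one procedure, although without a time bound. Minimal reachability is already known to be approximable on all POMDPs [14]; see also [2]. We treat it only to cover the whole logic in the same loop.

Several ingredients have precedents. Cutting small belief entries, and separating informative from uninformative behavior by martingale arguments, appear in [11]. Discarding runs with many probabilistic choices is used for polynomially ambiguous probabilistic automata [15], [16]. The strict slack in Lemma 4 is in the spirit of Everett [17]. The appendix combines an induction on width, as in the study of branching programs [18], with compactness of distributions over beliefs, as in [19].

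### C. Outline of the article

Section II defines the model and the class. Section III introduces the abstraction. Section IV presents the procedure and proves the main theorem. Section V gives an example, and Section VI concludes. The appendix proves the uniformity lemma.

## II. Preliminaries

### A. Probabilistic system models

**Definition 1.** A POMDP has finite sets $S$, $A$, $Z$ of states, actions and observations, an initial state, a labeling of states by atomic propositions, and a rational kernel $T$. Here $T(z,s'\mid s,a)$ is the probability of observing $z$ and moving to $s'$ when $a$ is played in $s$.

The model of [1] is the case $T(z,s'\mid s,a)=T(s,a,s')O(s',z)$. We write $\mu$ for the least positive value of the kernel.

### B. Paths and adversaries

A path is a sequence $s_0a_0z_1s_1a_1\dots$. Its history at time $t$ is $h_t=a_0z_1\dots a_{t-1}z_t$, and its step $t$ *uses* the pair $(s_t,a_t)$. An adversary $\sigma$ maps histories to actions. A randomized adversary is a mixture of these, since its random choices can be drawn in advance.

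### C. Probabilistic computation tree logic

PCTL has Boolean connectives and operators $P_{\bowtie p}[\psi]$. The threshold $p\in[0,1]$ is rational, and $\psi$ is $X\phi$, $\phi_1\,\mathcal U^{\le k}\phi_2$ or $\phi_1\,\mathcal U\,\phi_2$. As in [1], a state satisfies $P_{\bowtie p}[\psi]$ if every adversary started there gives $\psi$ a probability $\bowtie p$. We call $\le,<$ *upper bounds* and $\ge,>$ *lower bounds*. The first two path operators are decided exactly by enumerating finitely many decision trees.

Fix an unbounded until whose subformulas have been evaluated. Let $G$ be the set of states satisfying $\phi_2$, let $Q$ be the set satisfying $\phi_1\wedge\neg\phi_2$, and let $n=|Q|\ge1$. We stop a path when it leaves $Q$. For $s,s'\in Q$ put
$$M_{a,z}(s,s')=T(z,s'\mid s,a),\qquad r_a(s)=\sum_{z}\sum_{s'\in G}T(z,s'\mid s,a).$$

For a nonnegative row vector $b$ on $Q$, let $|b|$ be its total mass. A *belief* is such a vector of mass one, and $\delta_s$ is the Dirac belief at $s$. The belief after history $h$ from $s$ is the normalization of $\delta_sM_h$, where $M_h$ is the product of the matrices along $h$.

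Let $V(b)$ and $L(b)$ be the supremum and infimum over adversaries of the mass that reaches $G$ from $b$. Let $V_k$ and $L_k$ be their $k$-step versions. Then $V_0=0$ and
$$V_{k+1}(b)=\max_a\Big[br_a+\sum_zV_k(bM_{a,z})\Big].\tag{1}$$
The same recursion with a minimum gives $L_k$. We have $V_k\uparrow V$ and $L_k\le L$.

### D. Eventually transparent POMDPs

**Definition 2.** A pair $(s,a)\in Q\times A$ is

- *branching* if $\delta_sM_{a,z}$ has at least two nonzero entries for some $z$;
- *resolving* if, for every $s'$ with $\sum_zM_{a,z}(s,s')>0$, some $\delta_sM_{a,z}$ is a positive multiple of $\delta_{s'}$;
- *transient* if, from every state of $Q$ and under every adversary, it is almost surely used only finitely often.

A branching pair can destroy knowledge of the state. A resolving pair gives each successor some chance of being identified, provided the source is known. Every non-branching pair is resolving.

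**Definition 3.** A POMDP is *eventually transparent on $Q$* if the following hold.

- **(T1)** Every pair is resolving or transient.
- **(T2)** From every state of $Q$ and under every adversary, almost surely the path has finitely many branching steps or the belief is Dirac at some time $t\ge1$.

It is *eventually transparent* if this holds for $Q=S$.

The case $Q=S$ implies all others. Indeed, stopping paths preserves resolving and transient pairs, creates no branching pairs, and only shrinks belief supports.

The posterior-deterministic POMDPs [11] are those without branching pairs, so they belong to the class. In a strongly revealing POMDP [13], every transition can emit an observation that identifies its target regardless of its source. All pairs are then resolving, and each step produces a Dirac belief with probability at least $\mu$. These POMDPs therefore also belong to the class. The next example lies outside both subclasses.

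**Example 1.** The first step, from a state $\bar s$, draws a hidden key uniformly from $\{1,2,3\}$. An intruder then has the following actions.

- *probe* keeps the key. It emits $+$ with probability $3/4$ for key 1 and $1/4$ for the other keys, and emits $-$ otherwise.
- *rekey*$_i$ draws a fresh uniform key if the key is $i$, and leads to *alarm* otherwise.
- *open* leads to *breach* if the key is 3, and to *alarm* otherwise.

The states *alarm* and *breach* are absorbing, and all other observations are blank.

The pairs that draw a key are the only branching pairs, and they are not resolving. A fully informed adversary could rekey forever. An observation-based one cannot distinguish keys 2 and 3, so each draw is followed by another with conditional probability at most $2/3$. Thus all branching pairs are transient, and (T1) and (T2) hold.

## III. Abstraction and Simulation Relation

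### A. Belief abstractions

**Definition 4.** A *belief abstraction* is a finite set $B$ of beliefs with weights $W_{a,z}(\beta,\beta')\ge0$ satisfying the entrywise simulation inequality
$$\sum_{\beta'\in B}W_{a,z}(\beta,\beta')\,\beta'\le\beta M_{a,z}.\tag{2}$$

It defines a finite MDP on $B\cup\{\mathsf{goal},\mathsf{lost},\mathsf{out}\}$, with the last three states absorbing. From $\beta$, action $a$ leads

- to $\beta'$ with probability $\sum_zW_{a,z}(\beta,\beta')$;
- to $\mathsf{goal}$ with probability $\beta r_a$;
- to $\mathsf{lost}$ with the mass missing in (2), summed over $z$;
- to $\mathsf{out}$ with the remaining probability.

**Theorem 1.** *For every POMDP, every belief abstraction and every $\beta\in B$,*
$$V(\beta)\le\max\Pr\nolimits_\beta(\text{reach }\mathsf{goal}\text{ or }\mathsf{lost}),\qquad L(\beta)\ge\min\Pr\nolimits_\beta(\text{reach }\mathsf{goal}),$$
*where the maximum and minimum range over strategies of the finite MDP.*

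*Proof.* The function $V_k$ is a maximum of linear forms with coefficients in $[0,1]$, and $L_k$ is a minimum of such forms. If $d$ is the mass missing in (2), then
$$V_k(\beta M_{a,z})\le d+\sum_{\beta'}W_{a,z}(\beta,\beta')V_k(\beta'),\qquad L_k(\beta M_{a,z})\ge\sum_{\beta'}W_{a,z}(\beta,\beta')L_k(\beta').$$
Induction with (1) proves the $k$-step versions of both claims. In a finite MDP, the optimal $k$-step reachability probabilities converge to the unbounded ones. ∎

### B. Tracking and disclosure

Fix a precision $\tau=2^{-j}\le1/n$ and put $N=\tau^{-4}$. Let $B_\tau$ consist of the beliefs $y/|y|$, with $y\in\mathbb N^Q$ and $1\le|y|\le N$, whose nonzero entries are all at least $\tau$. This set is finite and contains the Dirac beliefs.

For a belief $x\in B_\tau$ put $\lfloor x\rfloor=x$. For any other belief, obtain $\lfloor x\rfloor$ by *cutting* entries below $\tau$ to zero and *rounding* the others down to multiples of $1/N$. Then $\lfloor x\rfloor\le x$ is a positive multiple of an element of $B_\tau$, and the mass removed is at most $n\tau$. Extend $\lfloor\cdot\rfloor$ homogeneously to nonnegative vectors.

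At each $(\beta,a)$ we can satisfy (2) in two *modes*.

- **Track:** for each $z$, the left side of (2) is $\lfloor\beta M_{a,z}\rfloor$, a multiple of a single belief.
- **Disclose:** for each $z$, the left side is $\sum_{s'}(\beta M_{a,z})(s')\,\delta_{s'}$.

Tracking may lose mass but gives away no information. Disclosure loses no mass but reveals the next state.

We will use the following coupling. Fix a state $s$ and an adversary, and track at every step. Define $b_h=\delta_s$ for the empty history and $b_{haz}=\lfloor b_hM_{a,z}\rfloor$. When a concrete path, not yet dropped, arrives in $s'\in Q$ with history $haz$, *drop* it with probability
$$1-b_{haz}(s')/(b_hM_{a,z})(s').$$
For histories consistent with the adversary, $b_h(s')$ is then the probability that the path has history $h$, is in $s'$, and is neither stopped nor dropped. So the abstract play can be read off the concrete path, and $\mathsf{lost}$ means dropped.

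Under tracking, the history determines the abstract belief. Every abstract strategy is therefore an observation-based adversary. Conversely, every adversary is an abstract strategy that is also shown the past observations. This extra knowledge does not change the optimal values of a finite MDP.

## IV. Counterexample Guided Abstraction Refinement

### A. Construction of the abstract systems

Fix a state $s\in Q$ at which the formula is to be checked. For an upper bound put $v^*=V(\delta_s)$ and $q=p$. For a lower bound put $v^*=1-L(\delta_s)$ and $q=1-p$. The formula holds if $v^*<q$ and fails if $v^*>q$.

Call $U\subseteq Q$ *safe* if a single adversary avoids $G$ forever from all states of $U$. The families of sets that are safe for $k$ steps decrease with $k$, and each determines the next. Hence safety for $D=2^n$ steps implies safety. The safe sets are computable, and a safe adversary needs to remember only the belief support. Put
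$$u(b)=\min_{U\text{ safe}}b(Q\setminus U).$$

We use two systems on $B_\tau$, both started at $\delta_s$.

- In the *proof game*, the adversary chooses an action and a verifier then chooses the mode.
- In the *witness MDP*, the mode is always tracking. For lower bounds there is an extra action *commit*, which leads from $\beta$ to $\mathsf{goal}$ with probability $u(\beta)$ and to $\mathsf{out}$ otherwise.

The adversary's objectives are as follows.

| | Proof game | Witness MDP |
|---|---|---|
| Upper bound | reach $\mathsf{goal}$ or $\mathsf{lost}$ | reach $\mathsf{goal}$ |
| Lower bound | avoid $\mathsf{goal}$ | avoid $\mathsf{goal}$ and $\mathsf{lost}$ |

Let $g_\tau$ and $w_\tau$ be the two values. Finite turn-based stochastic reachability games with rational probabilities have computable rational values, and both players have pure positional optimal strategies [20].

**Lemma 1.** *We have $w_\tau\le v^*\le g_\tau$. A positional strategy that wins the witness MDP with probability above $q$ yields a finite-memory adversary violating the formula.*

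*Proof.* An optimal positional strategy of the verifier defines a belief abstraction. Theorem 1 then gives $v^*\le g_\tau$.

Run a positional strategy of the witness MDP on the POMDP, with $B_\tau$ as its memory. On *commit*, switch to a safe adversary for a set attaining $u(\beta)$. By the coupling, winning abstract plays correspond to concrete paths that reach $G$ in the case of an upper bound, and avoid $G$ in the case of a lower bound. This proves the remaining claims. ∎

### B. CEGAR

The procedure maintains an explored set $E\subseteq B_\tau$. In the *truncated* systems, the adversary wins on entering a belief outside $E$.

> **Algorithm 1.**
> 1. Choose $\tau=2^{-j}\le1/n$. Let $E$ be the set of Dirac beliefs.
> 2. *Model checking.* Solve the truncated proof game. If its value is below $q$, return **true**. Otherwise take an optimal positional adversary strategy $\pi$ as the abstract counterexample.
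> 3. *Search for a realization.* Compute an optimal positional strategy $\pi'$ of the truncated witness MDP. If it wins with probability above $q$ without entering an unexplored belief, return **false** and $\pi'$.
> 4. *Refinement.* Add to $E$ the unexplored beliefs reachable under $\pi'$, or under $\pi$ for some choice of modes. If there are none, halve $\tau$ and reset $E$ to the Dirac beliefs. Go to step 2.

The algorithm never tests (T1) or (T2), and does not need to know which pairs are transient.

### C. Convergence of the refinement

Definition 3 speaks about each adversary separately. The next lemma turns it into bounds that hold for all adversaries at once. It is proved in the appendix.

**Lemma 2 (uniformity).** *Mark some state-action pairs of a finite POMDP. Suppose that, from every state and under every adversary, almost surely only finitely many steps are marked. Then the expected number of marked steps is bounded uniformly over states and adversaries.*

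A *phase* is an abstract play that starts at a Dirac belief and tracks until it next reaches a Dirac belief or an absorbing state. It may last forever. Let $e_\tau$ be the supremum, over starting states and adversaries, of the probability that a phase ends in $\mathsf{lost}$.

**Lemma 3.** *If (T2) holds, then $e_\tau\to0$ as $\tau\to0$.*

*Proof.* Augment each state with the current belief support, starting from the pairs $(s',\{s'\})$. Move to an absorbing sink when the path leaves $Q$ or the new support is a singleton. Keep only the reachable augmented states, and mark the branching steps.

Each augmented state is reached with positive probability by some history. So (T2) gives the hypothesis of Lemma 2. Hence the expected number of branching steps before the belief is next Dirac is at most a constant $K$.

The support of $b_h$ is contained in that of $\delta_{s'}M_h$, where $s'$ is the starting state. So a phase is over by the time the true belief is Dirac. The coupled concrete path therefore has at most $K$ branching steps during a phase, in expectation. We bound the two kinds of loss separately.

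*Loss by cutting.* A *cut* is a pair $(h,s')$ such that a positive entry at $s'$ is cut when $b_h$ is formed during the phase. A *route* to it is a state sequence of positive probability along $h$ that ends in $s'$ and meets no earlier cut. Fix an integer $m\ge1$. Call a cut *light* if it has a route with at most $m$ branching steps.

Along any infinite history there are at most $n^m$ light cuts. To see this, choose one such route for each light cut. No chosen route is a prefix of another. In the tree of possible state sequences along the history, a non-branching step has at most one child and a branching step has at most $n$. A walk that picks children uniformly thus follows each chosen route with probability at least $n^{-m}$, and these events are disjoint.

The probability of being dropped at the cut $(h,s')$ is at most $\tau\Pr(h)$, where $\Pr(h)$ is the probability of history $h$ in the POMDP. Summing over light cuts gives at most $\tau n^m$. A path dropped at any other cut has made more than $m$ branching steps in the phase. By Markov's inequality, this has probability at most $K/m$.

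*Loss by rounding.* Consider an abstract step $(\beta,a)$, and put $\ell_z(s')=|\delta_{s'}M_{a,z}|$. Call the step

- *spreading* if $(s',a)$ is branching for some $s'$ in the support of $\beta$;
- *informative* if it is not spreading and some $\ell_z$ is nonconstant on that support;
- *neutral* otherwise.

At a neutral step, each nonzero $\beta M_{a,z}$ is a multiple of the image of $\beta$ under a map between states. Such an image belongs to $B_\tau$, so nothing is lost.

At a spreading step, the concrete step is branching with conditional probability at least $\tau$. The expected number of spreading steps is therefore at most $K/\tau$.

To count informative steps, put $\Phi(\beta)=\sum_{s'}\beta(s')^2$, and put $\Phi=1$ on the absorbing states. Consider a non-spreading step, and treat leaving $Q$ as one additional observation. Let $p_z=\sum_{s'}\beta(s')\ell_z(s')$, and for $p_z>0$ let $\beta_z(s')=\beta(s')\ell_z(s')/p_z$. Since $\sum_zp_z\beta_z=\beta$,
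$$\sum_zp_z\Phi(\beta_z)-\Phi(\beta)=\sum_{z:\,p_z>0}\ \sum_{s'}\frac{\beta(s')^2(\ell_z(s')-p_z)^2}{p_z}.\tag{3}$$
This is nonnegative. At an informative step it is at least $\tau^2\gamma^2/4$, where $\gamma>0$ is a lower bound on the nonzero differences between the numbers $|\delta_{s'}M_{a,z}|$.

The rest of the step cannot decrease the expectation of $\Phi$. Moving states by a map can only merge entries, and leaving $Q$ gives the maximal value 1. If $\lfloor x\rfloor=(1-d)\beta'$ for a belief $x$, then convexity gives $\Phi(x)\le(1-d)\Phi(\beta')+d$.

A spreading step decreases $\Phi$ by at most 1, and $0\le\Phi\le1$. So the expected number of informative steps is at most $4(1+K/\tau)/(\tau\gamma)^2$. There are thus $O(\tau^{-3})$ non-neutral steps in expectation, and each loses at most $n/N=n\tau^4$ by rounding.

Altogether $e_\tau\le K/m+\tau n^m+O(\tau)$, with constants depending only on the POMDP and $Q$. Let $\tau\to0$ and then $m\to\infty$. ∎

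A play can contain arbitrarily many phases, so these small losses could add up. The verifier prevents this by tracking only where there is a fixed slack to pay for the loss.

**Lemma 4.** *For an upper bound, (T1) and (T2) imply $g_\tau-w_\tau\to0$ as $\tau\to0$.*

*Proof.* Following an optimal $k$-step adversary shows that $w_\tau\ge V_k(\delta_s)-kn\tau$. Hence $w_\tau\to V(\delta_s)$. It remains to bound $g_\tau$ from above.

By (T1) and Lemma 2, applied to $Q$ with an absorbing sink, the expected number of non-resolving steps is at most a constant $K'$. Fix $0<\eta\le1/4$ with $\eta K'\le1$. Pay the adversary 1 for reaching $G$ and $\eta$ for each non-resolving step. Let $Y(b)$ be the supremum of its expected payoff from $b$.

The function $Y$ is monotone and homogeneous, and $Y\le V+\eta K'\le2$ on beliefs. Playing $a$ and continuing nearly optimally gives
$$Y(b)\ge br_a+\eta\,b(\{s':(s',a)\text{ not resolving}\})+\sum_zY(bM_{a,z}).\tag{4}$$
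Put $Y(\mathsf{goal})=1$ and $Y(\mathsf{lost})=Y(\mathsf{out})=0$. Call a pair $(s',a)$ *free* if
$$Y(\delta_{s'})\ge r_a(s')+\sum_{z,s''}M_{a,z}(s',s'')Y(\delta_{s''}).$$

Let the verifier disclose exactly when the belief is some $\delta_{s'}$ and $(s',a)$ is free. A play then consists of *rounds*, each of which is one disclosed step or one phase.

Fix a pure strategy of the adversary. Condition on the play up to a round that begins with the pair $(s',a)$, and put $x=Y(\delta_{s'})$. Let $X$ be the value of $Y$ at the end of the round, with $X=0$ if the round never ends.

We always have $\mathbb EX\le x$. For a free pair this is the definition. In a phase, (4) and monotonicity make $Y$ a nonnegative supermartingale, and Fatou's lemma applies. For a pair that is not free, we can say more.

- If it is not resolving, then (4) at the first step gives $\mathbb EX\le x-\eta$.
- If it is resolving, then, because it is not free, some possible outcome $\mathsf{goal}$ or $\delta_{s''}$ has $Y$-value above $x$. Because it is resolving, tracking reaches that outcome in one step with probability at least $\mu$. Thus $\mathbb E(X-x)^2\ge\mu d^2$, where $d>0$ is a lower bound on the nonzero differences among 1 and the numbers $Y(\delta_{s''})$.

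Put $f(y)=y+\eta y(2-y)$. On $[0,2]$ we have $y\le f(y)\le y+\eta$ and $f'\ge1/2$. Also,
$$\mathbb Ef(X)=f(x)+f'(x)(\mathbb EX-x)-\eta\,\mathbb E(X-x)^2.$$
So $\mathbb Ef(X)\le f(x)$ in a disclosed round, where nothing is lost. In a phase, $\mathbb Ef(X)\le f(x)-\kappa$, where $\kappa=\min(\eta/2,\eta\mu d^2)>0$.

The constant $\kappa$ does not depend on $\tau$. By Lemma 3, $e_\tau\le\kappa$ for all sufficiently small $\tau$. Every round then satisfies
$$\mathbb Ef(X)+\Pr(\text{the round ends in }\mathsf{lost})\le f(x).$$
We iterate this over the rounds, using $f\ge0$ and $f(1)\ge1$. The probability of reaching $\mathsf{goal}$ or $\mathsf{lost}$ is at most $f(Y(\delta_s))$. Hence $g_\tau\le V(\delta_s)+\eta(K'+1)$ for all sufficiently small $\tau$. Finally let $\eta\to0$. ∎

**Lemma 5.** *For a lower bound, $g_\tau-w_\tau\to0$ as $\tau\to0$ on every POMDP.*

*Proof.* For any adversary, the states from which it avoids $G$ for $D$ steps form a safe set. From every other state it reaches $G$ within $D$ steps with probability at least $c=\mu^D$. So from $b$ it sends mass at least $c\,u(b)$ to $G$ within $D$ steps.

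Fix an integer $I\ge1$, put $k=ID$, and let $\sigma$ attain $L_k(\delta_s)$. Let $u_i$ be the sum of $u(\delta_sM_h)$ over the histories of length $iD$ consistent with $\sigma$. Then $c\sum_{i<I}u_i\le1$, so $u_i\le1/(cI)$ for some $i<I$.

In the witness MDP, follow $\sigma$ for $iD$ steps and then commit. Since $u$ is monotone,
$$1-w_\tau\le L_k(\delta_s)+1/(cI)+kn\tau.$$
A verifier who always tracks ensures $1-g_\tau\ge L_k(\delta_s)-kn\tau$. Therefore $g_\tau-w_\tau\le1/(cI)+2IDn\tau$. Let $\tau\to0$ and then $I\to\infty$. ∎

**Theorem 2.** *Consider $P_{\bowtie p}[\phi_1\,\mathcal U\,\phi_2]$ at a state $s\in Q$ of a finite POMDP with rational probabilities.*

1. *Every answer of Algorithm 1 is correct. The answer **false** comes with a finite-memory observation-based adversary that violates the formula.*
2. *For an upper bound, the algorithm terminates if the POMDP is eventually transparent on $Q$ and $p\ne V(\delta_s)$.*
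3. *For a lower bound, it terminates if $p\ne L(\delta_s)$.*

*Proof.* Soundness: truncation only helps the adversary. So **true** implies $v^*\le g_\tau<q$. When **false** is returned, any extension of $\pi'$ wins the full witness MDP with probability above $q$, and Lemma 1 applies.

Completeness: for each $\tau$, the set $E$ can grow only finitely often. When $\tau$ is halved, neither $\pi$ nor $\pi'$ can reach an unexplored belief. The truncated values then equal $g_\tau$ and $w_\tau$. Since both tests have failed, $w_\tau\le q\le g_\tau$, and Lemma 1 gives
$$|v^*-q|\le g_\tau-w_\tau.$$
The left side is a positive constant. The right side tends to zero by Lemma 4 or Lemma 5. So $\tau$ is halved only finitely often. ∎

**Corollary 1.** *On eventually transparent POMDPs, $V(\delta_s)$ is computable to any prescribed precision.*

*Moreover, let $\phi$ be a PCTL formula and let $\varepsilon>0$ be rational. Suppose that the POMDP is eventually transparent, or that no unbounded until in $\phi$ carries an upper bound. Then one can compute a formula $\phi'$ and the exact set of states satisfying it, where $\phi'$ differs from $\phi$ only in the thresholds of unbounded untils, by at most $\varepsilon$ each.*

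*Proof.* The first claim follows from Lemmas 1 and 4. For the second, evaluate subformulas from the inside out. At an unbounded until, choose $n+1$ distinct rational thresholds in $[0,1]$ within $\varepsilon$ of $p$. Run Algorithm 1 in parallel for all these thresholds and all states of $Q$. Some threshold differs from all $n$ optimal probabilities, so all its runs terminate. Use the first threshold whose runs have all terminated. Outside $Q$ the probability is 0 or 1. ∎

For formulas without unbounded until, $\phi'=\phi$ and the POMDP is arbitrary. The corollary thus includes the specifications covered by [1].

**Remark.** Any POMDP becomes eventually transparent if each branching step also announces its target with some fixed positive rational probability. An upper bound on an until probability in the modified system holds in the original, because adversaries may ignore announcements. This resembles the optimistic semantics of [13], but leaves non-branching steps unchanged.

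### D. Both conditions are needed

The value of a probabilistic automaton is the supremum of its acceptance probabilities over finite words. No algorithm distinguishes automata of value above $2/3$ from those of value below $1/3$ [2], [3].

**Theorem 3.** *No algorithm decides $P_{\le1/2}[\mathit{true}\ \mathcal U\ \mathit{goal}]$ on all POMDPs satisfying (T2), even if the maximal probability is promised to differ from $1/2$ by at least $1/15$. The same holds with (T1) in place of (T2).*

*Proof.* Take an automaton with state set $R$, initial state $x_0$ and value $v$. The actions are its letters and an action *end*. The latter leads from accepting states to an absorbing goal and from other states to an absorbing sink. On a letter, the POMDP simulates the automaton and emits a blank with probability $1/2$. The two constructions differ in what happens otherwise.

For (T2), it returns to $x_0$ and emits *reset*. A reset makes the belief Dirac, so (T2) holds. When *end* is played, the conditional acceptance probability is that of the word read since the last reset, or since the start. Any word can be retried until it is read without interruption. The maximal probability is therefore $v$.

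For (T1), an initial step draws a hidden key uniformly from $\{1,\dots,10\}$, and the key never changes. In place of *reset*, the POMDP emits a uniformly random triple $(x,x',i)\in R\times R\times\{1,\dots,10\}$. If the automaton is in $x$ and the key is $i$, it moves to $x'$. Otherwise it moves to $x_0$. The initial step is transient and all other pairs are resolving, so (T1) holds.

The history before *end* is independent of the key. Hence the last triple, if there is one, acted as a reset with conditional probability at least $9/10$. By the previous argument, the maximal probability is within $1/10$ of $v$.

In both constructions, comparing the maximal probability with $1/2$ separates $v>2/3$ from $v<1/3$, with margin at least $1/6-1/10=1/15$. ∎

## V. Example

Consider $P_{\le p}[\neg\mathit{alarm}\ \mathcal U\ \mathit{breach}]$ on the POMDP of Example 1. Keys 2 and 3 are equally likely after every history, so $V(\delta_{\bar s})\le1/2$. An intruder approaches this bound by probing for a long time, playing *rekey*$_1$ and starting over if the evidence points to key 1, and opening otherwise. Thus $V(\delta_{\bar s})=1/2$.

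In the first iteration only Dirac beliefs are explored. If the verifier tracks a draw, the play enters an unexplored belief. If it discloses every draw, the adversary rekeys until it sees key 3 and then opens. The first abstract counterexample therefore has probability 1.

For $p=0.55$ this counterexample is spurious, and Theorem 2 guarantees that refinement ends with **true**. For $p=0.45$ it ends with **false** and a finite-memory intruder. The first answer covers all horizons at once, on a POMDP that is neither posterior-deterministic nor strongly revealing.

## VI. Conclusion and Future Work

We have extended sound and complete abstraction refinement from finite horizons to unbounded until on eventually transparent POMDPs, for thresholds different from the optimal probability. Neither defining condition suffices alone. Three questions remain open here: the running time, the decidability of membership in the class, and the case in which the threshold equals the optimal probability.

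## Appendix: Proof of the Uniformity Lemma

A *corridor of width $r$* assigns to each history $h$ a set $C(h)$ of at most $r$ states. A marked step $t$ is *counted* if $s_{t'}\in C(h_{t'})$ for all $t'\le t$. Taking suprema over initial states, adversaries and corridors of width $r$, put
$$K_r=\sup\mathbb E[\text{number of counted steps}],\qquad F_r(m)=\sup\Pr(\text{at least }m\text{ counted steps}).$$
We must show that $K_{|S|}<\infty$. Clearly $K_0=0$.

Conditioning on the path just after its $m$th counted step gives $F_r(m+m')\le F_r(m)F_r(m')$. So if $F_r(m)<1$ for some $m$, the tails are geometric and $K_r<\infty$.

Suppose the lemma fails, and take the least $r$ with $K_r=\infty$. Then $K_{r-1}<\infty$ and $F_r(m)=1$ for all $m$. We construct an adversary that takes infinitely many marked steps with positive probability.

**Step 1: epochs.** Fix an initial state, an adversary and a corridor $C$ of width $r$. Call time $t$ *active* if step $t$ is marked or $s_t\notin C(h_t)$.

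Divide time into epochs, the first starting at 0. For an epoch starting at $\theta$ and a time $t\ge\theta$, put
$$\lambda_t=\Pr\big(t\text{ is active}\mid h_t,\ \text{no time in }[\theta,t)\text{ is active}\big).$$
Set $\lambda_t=1$ if the condition has probability zero. The last time $\rho$ of the epoch is the first $t$ with $\lambda_\theta+\dots+\lambda_t\ge1/2$. The next epoch starts at $\rho+1$. If there is no such $t$, then $\rho=\infty$ and all later epochs have starting time $\infty$. All these times are stopping times of the history.

Decomposing according to the first active time gives
$$\Pr(\text{the epoch has an active time})=\mathbb E\sum_{t=\theta}^{\rho}\lambda_t\,\mathbf 1[\text{no active time in }[\theta,t)].$$
The sum is at least $1/2$ whenever the epoch ends without an active time. Hence
$$\Pr(\text{the epoch ends})\le3\Pr(\text{the epoch has an active time}).\tag{5}$$

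**Step 2: an epoch has few counted steps.** Fix a history $h_t$ with $\theta\le t<\rho$. Condition on it and on the absence of active times in $[\theta,t)$. This condition has positive probability, since otherwise $\rho=t$. By the same decomposition, an active time occurs in $[t,\rho)$ with conditional probability at most $1/2$, because $\sum_{\theta\le t'<\rho}\lambda_{t'}\le1/2$.

Given $h_t$ and $s_t$, the future is independent of the earlier states. So there is a state $\hat s(h_t)$ with
$$\Pr\big(\text{no active time in }[t,\rho)\mid h_t,\ s_t=\hat s(h_t)\big)\ge1/2.\tag{6}$$
Whether $t$ is active depends only on $h_t$ and $s_t$. Thus (6) shows that $\hat s(h_t)\in C(h_t)$, and that a step taken there is unmarked. Call $t\in[\theta,\rho)$ a *rest* if $s_t=\hat s(h_t)$.

The rests divide the counted steps in $[\theta,\rho)$ into nonempty groups. Condition on the path up to the first step of a group. The steps of that group are counted steps of the shifted process for the corridor that equals $C(h)\setminus\{\hat s(h)\}$ before $\rho$ and is empty from $\rho$ on. This corridor has width $r-1$, so the expected size of the group is at most $K_{r-1}$.

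By (6), each group is followed by another with conditional probability at most $1/2$. There are thus at most two groups in expectation. Including time $\rho$, an epoch has at most $2K_{r-1}+1$ counted steps in expectation.

**Step 3: many epochs with marked steps.** Fix $J$ and an integer $m\ge40J(2K_{r-1}+1)$. Choose the initial state, adversary and corridor so that at least $m$ steps are counted with probability at least $39/40$.

By Step 2 and Markov's inequality, the first $J$ epochs contain $m$ or more counted steps with probability at most $1/40$. So, with probability at least $19/20$, a counted step occurs after these epochs. On that event they all end, and all their active times are marked steps. By (5), each of them contains a marked step with probability at least $19/60-1/20>1/4$.

Let $\theta_i$ be the starting time of epoch $i+1$. Replace it by $\min(\theta_i,H+i)$ for a sufficiently large integer $H$. We obtain an initial state, an adversary $\sigma^J$ and bounded stopping times of the history
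$$0=\theta^J_0<\theta^J_1<\dots<\theta^J_J$$
such that each interval $[\theta^J_{i-1},\theta^J_i)$ contains a marked step with probability at least $1/4$. Call this *experiment $J$*.

**Step 4: gluing the experiments.** Let $\nu_i^J$ be the law of the belief at time $\theta_i^J$ in experiment $J$. Probability measures on the belief simplex form a compact space for the Wasserstein distance. By a diagonal argument, there is a subsequence of experiments along which $\nu^J_i$ converges for every $i$. We can therefore choose $J_1<J_2<\dots$ such that $\nu_i^{J_i}$ and $\nu_i^{J_{i+1}}$ have a coupling in which the expected total variation distance between the two beliefs is at most $2^{-i}/8$.

Define a randomized adversary that keeps a *virtual history*. It starts in the initial state of experiment $J_1$, with the empty virtual history. In stage $i$ it plays $\sigma^{J_i}$ and appends the actual actions and observations to the virtual history, until that history reaches the stopping time $\theta_i^{J_i}$.

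It then uses the coupling to sample a new belief, conditionally on the belief of the current virtual history. It replaces the virtual history by a history of experiment $J_{i+1}$ stopped at $\theta_i^{J_{i+1}}$, sampled conditionally on having the new belief. If a virtual history ever becomes impossible, it plays arbitrarily from then on.

Compare this process with an ideal one in which each replacement also resamples the hidden state, using a maximal coupling of the old and new beliefs. By induction, stage $i$ of the ideal process has exactly the law of the $i$th interval of experiment $J_i$. So every ideal stage contains a marked step with probability at least $1/4$. By the reverse Fatou lemma, infinitely many stages do so with probability at least $1/4$.

The real and ideal processes agree unless some resampling changes the hidden state. This has probability at most $\sum_{i\ge1}2^{-i}/8=1/8$. The real process therefore has infinitely many marked steps with probability at least $1/8$. Its adversary is a mixture of pure adversaries, so one of those takes infinitely many marked steps with positive probability. This contradicts the hypothesis of Lemma 2. ∎
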